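\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Pn{\mathbb{P}}
\def\cP{\mathcal{P}}
\def\cC{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{\bf Fair Indirect Treatment Comparisons under Score-based Strategic Enrollment: How Many Single-arm Trials Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-arm trials are usually compared on a population assembled from the trials themselves, although each sponsor chooses whom to enroll. We ask when the effect in the underlying patient population can be learned instead, without a sample from it. We assume exchangeability and positivity. In our model, $K$ sponsors recruit from one population and pay a strictly convex cost for unrepresentative enrollment. Each cares about the reported comparisons of its own drug and about the distribution of one patient score in its own trial. Preferences and costs are unknown, and up to $f$ sponsors may enroll arbitrarily. In the large-sample game, we determine the exact minimax equilibrium error over all reporting rules. An optimal rule discards the populations of the two trials being compared. Suppose each score is the expected response to the sponsor's drug, no score is constant, and no two scores have a nonconstant function in common. Then the error is zero if $K\ge 2f+4$, and is otherwise at least a quarter of the range of the conditional treatment effect. For unknown, pairwise nonparallel linear scores in covariates with a positive density on $\R^d$, the threshold is $2f+5$. In the first case, with $f=0$, smooth enrollment rules and regularity conditions, two rounds of aggregated data give an asymptotically normal estimator. With optimal weights from a pilot sample, it is semiparametrically efficient.
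\end{abstract}

\section{Introduction}

Health technology assessors often have to compare drugs that were studied in separate single-arm trials. When treatment effects vary across patients, the answer depends on the target population. Two sponsors can analyze the same data and each find its own drug superior \citep{jiang}. The usual remedy is a common target. \citet{zhu} give a distributed, doubly robust method that estimates every pairwise effect on every union of the $K$ trial populations. \citet{fang} propose that an arbitrator impose the overlap population.

All of these targets are built from enrollment decisions made by interested parties. A sponsor gains from a high response rate in its own trial, and from moving the common target toward patients on whom its drug beats the competition. Section~\ref{sec:example} gives four trials in which all fifteen unions, and the overlap population, reverse the sign of the effect in the patients from whom the trials recruit. It is therefore natural to ask whether any rule can deliver the effect in that patient population once the sponsors know the rule.

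We answer this question in a model of strategic enrollment. Exchangeability given the recorded covariates is maintained. All sponsors recruit from the same population, and over- or under-enrollment has a strictly convex cost. Apart from the reported comparisons of its drug, a sponsor cares only about the distribution of one score among its patients. The assessor does not know how strong these motives are, or how much selection each sponsor can afford. We also allow $f$ sponsors to enroll in any manner that respects positivity.

The paper makes two contributions. The first is the exact minimax equilibrium error over all reporting rules, in the limit of large trials (Theorem~\ref{thm:minimax}), and the sharp thresholds that follow from it (Theorem~\ref{thm:threshold}). Take $f=0$, and let each score be the expected response to the sponsor's own drug. Suppose the scores are nonconstant and pairwise separated, as they are for logistic regressions with nonparallel slopes in covariates that have a positive density on a connected open set. Then \emph{four trials are necessary and sufficient}. With four, one rule reports the true effects whenever the sponsors avoid strictly dominated strategies, even though every trial may be unrepresentative. With three or fewer, every rule has worst-case error at least a quarter of the range of the conditional effect. If the scores are instead private, nonparallel linear forecasts, and the covariates have a positive density on all of $\R^d$, five trials are necessary and sufficient.

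The reason is that a sponsor who selects on a score leaves the distribution of covariates \emph{given that score} intact. Each trial thus supplies one update of a Gibbs sampler for the patient population. Two trials with separated scores determine its stationary law, and they can do so for a comparison in which neither sponsor has a stake.

The second contribution is an estimator for the case in which the scores are the expected responses. Like the method of \citet{zhu}, it needs two rounds of aggregated data. Suppose the enrollment rules are smooth, the scores satisfy a mild dependence condition, and the outcome regressions are estimated faster than $N^{-1/4}$. Then, under conditions on a sieve, the estimator is asymptotically normal (Theorem~\ref{thm:normal}). With optimal weights it attains the efficiency bound (Theorem~\ref{thm:efficient}).

\subsection{Related Work}

Matching-adjusted indirect comparison targets the comparator's trial population \citep{signorovitch}. \citet{chandler} stress that this is often not the population relevant to the decision. These papers, like \citet{zhu} and \citet{fang}, take the trial populations as given. To our knowledge, the best achievable comparison when those populations respond to the analysis has not been determined before.

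Several of our ingredients have antecedents. Letting only third parties determine the relative standing of two agents is the device of \citet{declippel}; see also \citet{alon} and \citet{holzman}. In that literature an agent with no stake in the outcome is taken to report truthfully. Our sponsors keep selecting patients for reasons of their own, so the selection also has to be undone. Using each interested party only in directions where it has no reason to distort resembles the cheap-talk construction of \citet{battaglini}.

Recovering a distribution from several biased samples goes back to \citet{vardi} for known weight functions and to \citet{gilbert} for parametric ones. The link between Gibbs samplers and intersections of $\sigma$-fields is studied by \citet{berti}. \citet{graham} develop efficiency theory for data sources that share specified conditional distributions with a target. In our estimation problem the weight functions are nonparametric and their arguments are unknown regressions. We use a first-order correction for generated regressors in the spirit of \citet{hahn}. The result for private scores uses the differencing argument for ridge functions of \citet{diaconis}.

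\subsection{Overview of the Paper}

Section~\ref{sec:prelim} gives the setting and an identification result. Section~\ref{sec:game} contains the main theorems. Sections~\ref{sec:method} and~\ref{sec:theory} present the distributed estimator and its asymptotic properties. Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes. All proofs are in the Supplementary Material at the end.

\section{Preliminaries}\label{sec:prelim}

There are $K\ge2$ sites, and sponsor $j$ gives treatment $j$ to every patient at site $j$. A patient has covariates $X\in\R^d$ and potential outcomes $Y(1),\dots,Y(K)\in[0,1]$. Let $P_0$ be the law of $X$ in the patient population and $P_j$ its law in trial $j$. No sample from $P_0$ is available. We write $Pa=\int a\,dP$.

Fix a probability measure $\nu$ on $\R^d$. Let $\cP$ be the set of laws whose density with respect to $\nu$ is bounded above and away from zero. Functions that agree $\nu$-almost everywhere are identified.

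\begin{assumption}[Consistency]\label{as:1}
The outcome observed at site $j$ is $Y=Y(j)$.
\end{assumption}

\begin{assumption}[Exchangeability]\label{as:2}
Whichever population sponsor $j$ enrolls, the conditional law of $Y(j)$ given $X$ is the same in its trial as in the patient population.
\end{assumption}

\begin{assumption}[Positivity]\label{as:3}
The laws $P_0,P_1,\dots,P_K$ belong to $\cP$.
\end{assumption}

These are the assumptions of \citet{zhu}, extended to the patient population. They allow selection on recorded covariates only, and they identify $m_j(x)=\E\{Y(j)\mid X=x\}$ from trial $j$. Put
\[
m_{kl}=m_l-m_k,\qquad \tau_{kl}(P)=Pm_{kl},\qquad \osc(m_{kl})=\esssup m_{kl}-\essinf m_{kl}.
\]
The estimand is $\tau_{kl}(P_0)$. We consider two questions.
\begin{itemize}
\item[(Q.1)] If each trial favors patients who respond well to its drug, is $P_0$ identified?
\item[(Q.2)] Can $\tau_{kl}(P_0)$ still be learned when the sponsors adapt to the method of analysis?
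\end{itemize}

For a real function $s$, we call $Q\in\cP$ an \emph{$s$-tilt} of $P\in\cP$ if $dQ/dP$ is a Borel function of $s(X)$. For $A\subseteq\{1,\dots,K\}$, let $\cC_A$ be the $\sigma$-field of Borel sets that, for every $j\in A$, agree up to a null set with an event determined by $m_j(X)$. Thus $\cC_\emptyset$ contains all Borel sets. We call $\cC_A$ trivial if its sets have measure zero or one. We call $m_i$ and $m_j$ \emph{separated} if $\cC_{\{i,j\}}$ is trivial, that is, if only constants are functions of both.

\begin{proposition}\label{prop:id}
Suppose Assumptions~\ref{as:1}--\ref{as:3} hold.
\begin{enumerate}
\item[(a)] Let $A\ne\emptyset$, and let $P_j$ be an $m_j$-tilt of $P_0$ for $j\in A$. Consider the Markov chain that, from $x$, picks $j\in A$ uniformly and draws from $P_j$ given $m_j(X)=m_j(x)$. A law $P\in\cP$ is stationary if and only if $dP/dP_0$ is $\cC_A$-measurable. Hence $P_0$ is the only stationary law in $\cP$ exactly when $\cC_A$ is trivial.
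\item[(b)] Let $\nu$ be equivalent to Lebesgue measure on a connected open set. If $m_i$ and $m_j$ are strictly monotone functions of $\beta_i^Tx$ and $\beta_j^Tx$, with $\beta_i,\beta_j$ linearly independent, then they are separated.
\end{enumerate}
\end{proposition}

This answers (Q.1). It does not answer (Q.2), because a sponsor can move the stationary law by selecting on something other than its score.

\section{Fair Comparisons under Strategic Enrollment}\label{sec:game}

In this section the trials are large, so the assessor observes $P_1,\dots,P_K$ and $m_1,\dots,m_K$. A \emph{rule} $t$ is any map from $(P_1,\dots,P_K)$ to a table of reports $t_{kl}=-t_{lk}\in[-1,1]$. It may depend on the regressions, and it is announced before enrollment.

Sponsor $j$ has a real-valued score $s_j(X)$. The assessor knows only that $s=(s_1,\dots,s_K)$ lies in a given nonempty class $\cS$. Fix an integer $f\ge0$, known to the assessor.

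\begin{assumption}[Incentives]\label{as:4}
An unknown set of at most $f$ \emph{exceptional} sponsors enroll arbitrary fixed populations in $\cP$. Every other sponsor $j$ chooses $r_j=dP_j/dP_0$, subject to $P_0r_j=1$ and $\Gamma_j^{-1}\le r_j\le\Gamma_j$, and receives
\begin{equation}\label{eq:payoff}
R_j\{(t_{ij})_{i\ne j}\}+G_j(P_j\circ s_j^{-1})-P_0\,c_j(r_j).
\end{equation}
Here $1\le\Gamma_j<\infty$, $R_j$ is any real function, $G_j$ is sequentially continuous under setwise convergence, and $c_j$ is strictly convex on $(0,\infty)$.
\end{assumption}

The first term in \eqref{eq:payoff} is the sponsor's stake in the comparisons of its drug. The second is its interest in its own trial. When $s_j=m_j$, it can be any multiple of the trial's response rate $P_jm_j$. The third is the cost of unrepresentative recruitment, such as a Kullback--Leibler divergence. A sponsor with $R_j=G_j=0$ enrolls a representative sample.

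A \emph{state} specifies $P_0$, $s$, the exceptional sponsors with their populations, and $(\Gamma_j,R_j,G_j,c_j)$ for the others. We measure a rule by
\[
\operatorname{err}_{kl}(t)=\sup_{\text{states}}\ \inf_{\text{Nash equilibria}}\ |t_{kl}-\tau_{kl}(P_0)|,
\]
where equilibria are in pure strategies and $\inf\emptyset=\infty$. This credits a rule with its best equilibrium, which strengthens the lower bound below. The upper bound holds in every equilibrium.

Let $K_0=\max(K-2-2f,0)$. Call $P,P'\in\cP$ \emph{confusable} for $(k,l)$ if there are $s,s'\in\cS$, a set $A$ of $K_0$ indices other than $k$ and $l$, and laws $(P_j)_{j\in A}$, such that each $P_j$ is both an $s_j$-tilt of $P$ and an $s_j'$-tilt of $P'$. Define
\[
\Delta_{kl}=\sup\{\tau_{kl}(P')-\tau_{kl}(P):P,P'\text{ are confusable for }(k,l)\}.
\]

Our rule $t^*$ is as follows. Call $P\in\cP$ \emph{admissible} for $(k,l)$ if, for some $s\in\cS$, the observed $P_j$ is an $s_j$-tilt of $P$ for all but at most $f$ indices $j\notin\{k,l\}$. Let $t^*_{kl}$ be the midpoint of the infimum and supremum of $\tau_{kl}(P)$ over admissible $P$, or zero if there is no such $P$. Trials $k$ and $l$ contribute only their outcome regressions to this report.

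\begin{theorem}\label{thm:minimax}
Under Assumptions~\ref{as:1}--\ref{as:4}, for every $k\ne l$,
\[
\min_t\operatorname{err}_{kl}(t)=\Delta_{kl}/2 .
\]
The rule $t^*$ attains the minimum for all pairs at once. Under $t^*$, each nonexceptional sponsor has a dominant strategy, and $|t^*_{kl}-\tau_{kl}(P_0)|\le\Delta_{kl}/2$ whenever none of them uses a strictly dominated strategy.
\end{theorem}

We next evaluate this error for two classes of scores. In the first, each sponsor ranks patients by their expected response to its drug. In the second, it uses a private forecast that need not be correct.

\begin{theorem}\label{thm:threshold}
Suppose Assumptions~\ref{as:1}--\ref{as:4} hold.
\begin{enumerate}
\item[(a)] If $\cS=\{(m_1,\dots,m_K)\}$, then
\begin{equation}\label{eq:Delta}
\Delta_{kl}=\max_A\ \sup_{C\in\cC_A,\ 0<\nu(C)<1}\Big(\esssup_Cm_{kl}-\essinf_{C^c}m_{kl}\Big),
\end{equation}
where $A$ ranges over sets of $K_0$ indices other than $k,l$, and an empty supremum is zero. If the $m_j$ are nonconstant and pairwise separated, the minimax error is zero for $K\ge2f+4$ and at least $\osc(m_{kl})/4$ for $K\le2f+3$.
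\item[(b)] Let $\nu$ be equivalent to Lebesgue measure on $\R^d$, $d\ge2$. Let $\cS$ consist of all $(\beta_1^Tx,\dots,\beta_K^Tx)$ with pairwise linearly independent $\beta_j$. Then the minimax error is zero for $K\ge2f+5$ and at least $\osc(m_{kl})/4$ for $K\le2f+4$.
\end{enumerate}
At or above either threshold, $P_0$ is the only admissible population for every pair whenever strictly dominated strategies are avoided.
\end{theorem}

So at or above the threshold, all comparisons refer to one population, and it is the patient population. Below the threshold, no rule improves by more than a factor of two on reporting the midrange of $m_{kl}$, which ignores the trial populations altogether.

\begin{remark}\label{rem:gamma}
The lower bounds do not depend on extreme selection. If the assessor knows that every $\Gamma_j$ equals $\Gamma$, they hold with the extra factor $(\Gamma-1)/(\Gamma+1)$.
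\end{remark}

\section{Distributed Estimation}\label{sec:method}

We now take $s_j=m_j$ and $f=0$. Fix a pair $(k,l)$, write $\tau=\tau_{kl}(P_0)$, and choose a set $A$ of at least two \emph{reference trials} other than $k$ and $l$. The sites hold independent i.i.d.\ samples of sizes $n_j$, with empirical measures $\Pn_j$ and total size $N$. From now on $P_j$ also denotes the joint law of $(X,Y)$ at site $j$.

The proof of Theorem~\ref{thm:minimax} shows that undominated enrollment under $t^*$ satisfies $dP_0/dP_j=\psi_j(m_j)$ for some unknown function $\psi_j$. We estimate these functions by requiring the reweighted reference trials to agree with one another.

Let $\hat m_j$ be fitted on independent pilot data. Let $H_j$ be a $J$-dimensional space of continuously differentiable functions on an interval $I_j\subseteq[0,1]$ that contains the ranges of $m_j$ and $\hat m_j$. For $e\in H_j$, define
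\[
e^{[j]}(X,Y)=e\{\hat m_j(X)\}+e'\{\hat m_j(X)\}\{Y-\hat m_j(X)\}.
\]
The second term removes the first-order effect of estimating the score.

Choose positive working weights $\hat v_j(x)$ for $j\in A$, the simplest choice being $\hat v_j=1$. Put $\hat\omega_j=\hat v_j/\sum_{i\in A}\hat v_i$. For $g=(g_j)$ in $\cH=\prod_{j\in A}H_j$, let
\[
\hat D_jg=\hat v_j\Big\{g_j(\hat m_j)-\sum_{i\in A}\hat\omega_ig_i(\hat m_i)\Big\}.
\]
Define $\hat\psi\in\cH$ and a functional $\hat Q$, which estimates $P_0$, by the linear equations
\begin{equation}\label{eq:system}
\sum_{j\in A}\Pn_j\big(\hat\psi_j^{[j]}\hat D_jg\big)=0\quad(g\in\cH),\qquad
\hat Q1=1,\qquad\text{where }\hat Qa=\sum_{j\in A}\Pn_j\big(\hat\psi_j^{[j]}\hat\omega_ja\big).
\end{equation}
With equal weights, these are empirical stationarity equations for the chain in Proposition~\ref{prop:id}. For $j\in\{k,l\}$, calibrate trial $j$ to $\hat Q$ by finding $\hat\psi_j\in H_j$ with
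\begin{equation}\label{eq:calibrate}
\Pn_j\{\hat\psi_j(\hat m_j)g(\hat m_j)\}=\hat Qg(\hat m_j)\qquad(g\in H_j).
\end{equation}
With $\hat m_{kl}=\hat m_l-\hat m_k$, the estimator is
\begin{equation}\label{eq:estimator}
\hat\tau=\hat Q\hat m_{kl}+\Pn_l\{\hat\psi_l(\hat m_l)(Y-\hat m_l)\}-\Pn_k\{\hat\psi_k(\hat m_k)(Y-\hat m_k)\}.
\end{equation}
This has the augmented calibration form of \citet{zhu}, with the recovered population as the target.

\medskip
\noindent\textbf{Algorithm 1 (equal weights).} Let $b_{j1},\dots,b_{jJ}$ be a basis of $H_j$.
\begin{enumerate}
\item Each site sends $\hat m_j$ to the coordinating center.
\item The center forwards the $K$ fitted regressions to all sites.
\item For all $p,q,i$, site $j$ returns the sample means of
\[
b_{jp}^{[j]}b_{iq}(\hat m_i),\qquad b_{jp}^{[j]}\hat m_i,\qquad b_{jp}(\hat m_j)b_{jq}(\hat m_j),\qquad b_{jp}(\hat m_j)(Y-\hat m_j).
\]
\item For each pair, the center solves \eqref{eq:system} and \eqref{eq:calibrate} and evaluates \eqref{eq:estimator}.
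\end{enumerate}
The same $O(KJ^2)$ numbers per site serve all pairs.

For a standard error, choose $(g,c)\in\cH\times\R$ so that the functions $\hat h_j=\hat\omega_j(\hat m_{kl}-c)-\hat D_jg$ satisfy $\Pn_j(e^{[j]}\hat h_j)=0$ for all $e\in H_j$ and $j\in A$. This is the transpose of the system \eqref{eq:system}. Set
\[
\hat V=\sum_{j\in A}\frac N{n_j}\Pn_j\big(\hat\psi_j^{[j]}\hat h_j\big)^2
+\sum_{j\in\{k,l\}}\frac N{n_j}\Pn_j\big\{\hat\psi_j(\hat m_j)(Y-\hat m_j)\big\}^2 .
\]
Computing $\hat V$ takes one further exchange, in which each site returns one number per pair.

\section{Asymptotic Properties}\label{sec:theory}

The laws are fixed and $n_j/N\to\pi_j>0$. Let $\|\cdot\|$ be the $L_2(P_0)$ norm, and write $\|e\|=\|e(m_j)\|$ for $e\in H_j$. Let $\sigma_j^2(x)$ be the conditional variance of $Y(j)$.

\begin{assumption}[Reference scores]\label{as:5}
The $\sigma$-field $\cC_A$ is trivial. For distinct $i,j\in A$, the law of $(m_i,m_j)$ under $P_0$ has a square-integrable density with respect to the product of its marginals.
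\end{assumption}

\begin{assumption}[Pilot estimates and sieves]\label{as:6}
\
\begin{enumerate}
\item[(i)] The $\hat m_j$ and $\hat v_j$ are independent of the analysis samples, and
\[
\epsilon_N=\max_j\|\hat m_j-m_j\|_{L_4(P_0)}=o_p(N^{-1/4}).
\]
Also $\|\hat v_j-v_j\|_\infty=o_p(1)$, where $v_j$ is bounded above and away from zero.
\item[(ii)] The spaces $H_j$ are nonrandom and contain the constants. Every square-integrable function of $m_j$ has $L_2$ distance $o(1)$ from $H_j$. Moreover, $J=o(N^{1/2})$ and $\|e\|_\infty+\|e'\|_\infty\le\zeta_N\|e\|$ on $H_j$, with $\zeta_N=O(N^{1/4})$.
\end{enumerate}
\end{assumption}

We say that trial $j$ has \emph{smooth score-based enrollment} if $dP_0/dP_j=\psi_j(m_j)$ for a positive $\psi_j\in C^2[0,1]$, and some $\psi_j^\circ\in H_j$ satisfies, on $I_j$,
\[
\|\psi_j^\circ-\psi_j\|_\infty=o(N^{-1/2}),\qquad\|(\psi_j^\circ-\psi_j)'\|_\infty=O(N^{-1/4}).
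\]

\begin{remark}
Cubic splines with $J\asymp N^{1/7}$ meet the sieve and approximation conditions if $\psi_j\in C^4$ and $m_j(X)$ has a density bounded below on $I_j$ \citep{deboor}. Polynomials with $J=\lceil2\log N/\log\log N\rceil$ meet them if $\|\psi_j^{(q)}\|_\infty\le C^{q+1}$ for all $q$ and the density is bounded below on some subinterval. In that case $\zeta_N=e^{O(J)}=N^{o(1)}$, and the Taylor remainder is $N^{-2+o(1)}$.
\end{remark}

Lemma~\ref{lem:operator} below shows that there are unique functions $h_j=v_j\{u-g_j(m_j)\}$, $j\in A$, with $u$ and $g_j(m_j)$ square integrable, such that
\begin{equation}\label{eq:h}
\E_{P_0}(h_j\mid m_j)=0,\qquad\sum_{j\in A}h_j=m_{kl}-\tau .
\end{equation}
They split the centered effect into parts whose means are unaffected by the corresponding sponsor's selection.

\begin{theorem}\label{thm:normal}
Suppose Assumptions~\ref{as:1}--\ref{as:3}, \ref{as:5} and~\ref{as:6} hold, and the reference trials have smooth score-based enrollment. With probability tending to one, \eqref{eq:system} and \eqref{eq:calibrate} have unique solutions.
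\begin{enumerate}
\item[(a)] For arbitrary $P_k,P_l\in\cP$, we have $\hat\tau-\tau=O_p(\epsilon_N+\sqrt{J/N})$.
\item[(b)] If trials $k$ and $l$ also have smooth score-based enrollment, then
\[
\hat\tau-\tau=\sum_{j\in A\cup\{k,l\}}\Pn_j\varphi_j+o_p(N^{-1/2}),
\]
where $\varphi_l=\psi_l(m_l)(Y-m_l)$, $\varphi_k=-\psi_k(m_k)(Y-m_k)$, and
\[
\varphi_j=h_j\{\psi_j(m_j)+\psi_j'(m_j)(Y-m_j)\}\qquad(j\in A).
\]
Hence $\sqrt N(\hat\tau-\tau)\to_d\mathcal N(0,V)$ with $V=\sum_j\pi_j^{-1}P_j\varphi_j^2$. Moreover, $\hat V\to_pV$.
\end{enumerate}
\end{theorem}

By part (a), neither of the two sponsors can change the limit of the estimator through enrollment. The natural efficiency benchmark is therefore the model $\mathcal M$ in which each reference population is an $m_j$-tilt of $P_0$, while $P_0$, $P_k$, $P_l$ and the conditional outcome laws are otherwise unrestricted.

\begin{theorem}\label{thm:efficient}
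Suppose the conditions of Theorem~\ref{thm:normal}(b) hold and each $\sigma_j^2$ is bounded away from zero. If
\[
v_j=\pi_j/\kappa_j,\qquad\kappa_j=\psi_j(m_j)+\psi_j'(m_j)^2\sigma_j^2/\psi_j(m_j),
\]
then $V$ is the efficiency bound for $\tau$ in $\mathcal M$. That is, the limit law of any regular estimator is the convolution of $\mathcal N(0,V)$ with another law.
\end{theorem}

\section{A Worked Example}\label{sec:example}

Let $P_0$ be uniform on $(-1,1)^2$, and let four drugs have response probabilities
\[
m_1=\frac{5+x_1+x_2}{10},\quad m_2=\frac{4.8+2x_1+x_2}{10},\quad m_3=\frac{5+x_1}{10},\quad m_4=\frac{5+x_1-x_2}{10}.
\]
Then $m_{12}=(x_1-0.2)/10$ and $\tau_{12}(P_0)=-0.020$, so drug 1 is better than drug 2.

Suppose each sponsor maximizes ten times its own response rate minus the Kullback--Leibler divergence of $P_j$ from $P_0$, with $\Gamma_j$ large. It then enrolls with $r_j\propto\exp(10m_j)$. The mean of $X_1$ is $\coth1-1\approx0.313$ in trials 1, 3 and 4, and $\coth2-\frac12\approx0.537$ in trial 2. Every mixture of the trial populations therefore gives an effect between $0.011$ and $0.034$, in favor of drug 2. So does the overlap population of trials 1 and 2, because its log density has slope between 1 and 2 in $x_1$.

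The rule $t^*$ uses trials 3 and 4, whose density ratio is proportional to $e^{-x_2}$. By Proposition~\ref{prop:id}(b), the only way to write this as a function of $m_4$ divided by a function of $m_3$ is $e^{x_1-x_2}/e^{x_1}$, up to constants. Dividing out these factors returns the uniform law and the effect $-0.020$. The two reference trials have the same distribution of $X_1$. It is their imbalance in $X_2$ that reveals how far both have shifted $X_1$.

\section{Conclusion}\label{sec:conclusion}

Under score-based strategic enrollment, a network of single-arm trials can reveal the population from which it recruits. For a given comparison, discarding the populations of the two trials concerned costs nothing in minimax equilibrium error. With separated response scores and no exceptional sponsors, two further trials are exactly what is needed.

The results have limits. They do not cover selection on unrecorded prognostic factors. Trials that recruit from different regions or periods must be counted among the $f$ exceptions. Separation fails if all responses are strictly increasing in one risk score, and \eqref{eq:Delta} then gives the unavoidable error. The game is analyzed in the large-sample limit, and we do not claim exact dominance in finite samples. Theorem~\ref{thm:threshold}(b) uses unbounded covariate support. The estimation theory covers neither that case nor discontinuous enrollment rules, and both are natural next steps.

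\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

\section{Proof of Proposition~\ref{prop:id}}

(a) A tilt by a function of $m_j$ does not change conditional laws given $m_j$. The transition operator is therefore $M=|A|^{-1}\sum_{j\in A}M_j$, where $M_j=\E_{P_0}(\,\cdot\mid m_j)$ is an orthogonal projection in $L_2(P_0)$. Since $M$ is self-adjoint, $rP_0$ is stationary if and only if $Mr=r$. We have
\[
P_0\{r(r-Mr)\}=|A|^{-1}\sum_{j\in A}\|r-M_jr\|^2 .
\]
So $Mr=r$ exactly when $r$ is a function of each $m_j$, that is, when $r$ is $\cC_A$-measurable.

(b) The law of $(\beta_i^TX,\beta_j^TX)$ is equivalent to Lebesgue measure on a connected open set $U\subseteq\R^2$. Suppose $a(y)=b(z)$ for almost every $(y,z)\in U$. By Fubini's theorem, the common value is almost everywhere constant on each open rectangle in $U$. These constants agree on overlapping rectangles, and hence throughout $U$. Strictly monotone transformations do not change the generated $\sigma$-fields, so the claim follows. \qed

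\section{Proof of Theorem~\ref{thm:minimax}}

\emph{Upper bound.} No report $t^*_{ij}$ depends on $P_j$. A nonexceptional sponsor $j$ therefore ranks its strategies by the last two terms of \eqref{eq:payoff}, whatever the others do.

Its feasible set is weakly sequentially compact in $L_2(P_0)$. Weak convergence of $r_j$ implies setwise convergence of the law of $s_j$. The cost is convex and norm continuous on the feasible set, so it is weakly lower semicontinuous. A maximizer thus exists, and it is a dominant strategy.

For any feasible $r$, put $\bar r=\E_{P_0}(r\mid s_j)$. Then $\bar r$ is feasible and gives $s_j$ the same law as $r$ does. By Jensen's inequality it costs strictly less, unless $r=\bar r$. So every strategy that is not an $s_j$-tilt of $P_0$ is strictly dominated.

If such strategies are avoided, $P_0$ is admissible for every pair. Any two admissible laws each fit all but $f$ of the $K-2$ remaining trials. They therefore fit at least $K_0$ trials in common, and are confusable. The admissible values of $\tau_{kl}$ thus form a set of diameter at most $\Delta_{kl}$ that contains $\tau_{kl}(P_0)$. Its midpoint has error at most $\Delta_{kl}/2$.

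\medskip
\emph{Lower bound.} Fix a rule $t$ and a confusable pair $P,P'$, with witnesses $s$, $s'$, $A$ and $(P_j)_{j\in A}$. Split the indices outside $A\cup\{k,l\}$ into sets $F$ and $F'$, each of size at most $f$. Define a profile $\Pi$ by
\[
\Pi_j=P_j\ \ (j\in A),\qquad\Pi_j=P\ \ (j\in F'\cup\{k\}),\qquad\Pi_j=P'\ \ (j\in F\cup\{l\}).
\]
Choose $\Gamma$ so that all ratios $d\Pi_j/dP$ and $d\Pi_j/dP'$ lie in $[\Gamma^{-1},\Gamma]$. Let $W>0$. We construct two states, with $\Gamma_j=\Gamma$ and $c_j(r)=r^2$ in both.

In the first state, $P_0=P$ and the scores are $s$. The sponsors in $F$ are exceptional and enroll $P'$. For $j\in A\cup F'\cup\{k\}$, write $d\Pi_j/dP=\rho_j(s_j)$ with $\rho_j$ bounded, and set $R_j=0$ and $G_j(\mu)=2\int\rho_j\,d\mu$. The payoff of such a sponsor is
\[
P\rho_j(s_j)^2-P\{r_j-\rho_j(s_j)\}^2,
\]
so it enrolls $\Pi_j$ in every equilibrium. Sponsor $l$ has $G_l=0$ and $R_l=Wt_{kl}$. It can produce the profile $\Pi$ by enrolling $P'$, at cost at most $\Gamma$. Costs are nonnegative, so every equilibrium satisfies
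\[
t_{kl}\ge t_{kl}(\Pi)-\Gamma/W .
\]

In the second state, $P_0=P'$ and the scores are $s'$. The sponsors in $F'$ are exceptional and enroll $P$. Those in $A\cup F\cup\{l\}$ are given, as above, payoffs uniquely maximized at $\Pi_j$. Sponsor $k$ has $G_k=0$ and $R_k=Wt_{lk}=-Wt_{kl}$. It can produce $\Pi$ by enrolling $P$, so every equilibrium satisfies
\[
t_{kl}\le t_{kl}(\Pi)+\Gamma/W .
\]

If either state has no equilibrium, the error is infinite. Otherwise, adding the errors in the two states gives
\begin{equation}\label{eq:twopoint}
2\operatorname{err}_{kl}(t)\ge\tau_{kl}(P')-\tau_{kl}(P)-2\Gamma/W .
\end{equation}
Let $W\to\infty$, and then take the supremum over confusable pairs. \qed

\section{Proof of Theorem~\ref{thm:threshold}}

For a Borel set $C$ with $0<\nu(C)<1$, write $D(C)=\esssup_Cm_{kl}-\essinf_{C^c}m_{kl}$. We first record two facts. The first is
\begin{equation}\label{eq:half}
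\max\{D(C),D(C^c)\}\ge\osc(m_{kl})/2 .
\end{equation}
Indeed, if the essential supremum and infimum of $m_{kl}$ are approached on opposite sides of the partition, one of the two terms equals $\osc(m_{kl})$. Otherwise they are approached on the same side. Then $D(C)+D(C^c)$, which is the sum of the oscillations on the two sides, is at least $\osc(m_{kl})$.

For the second, choose laws $U$ on $C$ and $U'$ on $C^c$, with densities bounded above and away from zero on those sets, such that $Um_{kl}-U'm_{kl}$ is arbitrarily close to $D(C)$. For $0<p<1/2$, put
\begin{equation}\label{eq:pair}
P=pU+(1-p)U',\qquad P'=(1-p)U+pU' .
\end{equation}
Both laws belong to $\cP$, and $dP'/dP$ is constant on $C$ and on $C^c$. Also
\[
\tau_{kl}(P')-\tau_{kl}(P)=(1-2p)(Um_{kl}-U'm_{kl}).
\]
If these pairs are confusable, it follows that $\Delta_{kl}\ge D(C)$.

\medskip
\emph{Part (a).} Two laws are confusable through $A$ exactly when $r=dP'/dP$ is $\cC_A$-measurable. Necessity follows by dividing the two tilts, and sufficiency by taking $P_j=P'$. The pairs \eqref{eq:pair} therefore give the lower bound in \eqref{eq:Delta}.

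For the upper bound, let $r$ be nonconstant and $\cC_A$-measurable. Put $C=\{r>1\}\in\cC_A$ and $\delta=\int_C(r-1)\,dP\in(0,1]$. Then
\[
\tau_{kl}(P')-\tau_{kl}(P)=\int_C(r-1)m_{kl}\,dP-\int_{C^c}(1-r)m_{kl}\,dP\le\delta D(C).
\]
The right side of \eqref{eq:Delta} is nonnegative by \eqref{eq:half}, so it bounds this quantity.

Now let the scores be nonconstant and pairwise separated. If $K\ge2f+4$, then $K_0\ge2$ and every $\cC_A$ is trivial, so confusable laws are equal. Otherwise $K_0\le1$ and $\cC_A$ is nontrivial, so $\Delta_{kl}\ge\osc(m_{kl})/2$ by \eqref{eq:half}.

\medskip
\emph{Part (b).} We use the following lemma.

\begin{lemma}\label{lem:ridge}
Let $\gamma_1,\dots,\gamma_q\in\R^d$ be nonzero and pairwise linearly independent, and let $a_1,\dots,a_q$ be bounded Borel functions. If $\sum_ia_i(\gamma_i^Tx)=0$ for Lebesgue-almost every $x\in\R^d$, then each $a_i$ is almost everywhere constant.
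\end{lemma}

\begin{proof}
The case $q=1$ is immediate. For $q\ge2$, fix $h\in\R$. For each $i\ge2$ choose $z_i$ with $\gamma_i^Tz_i=0$ and $\gamma_1^Tz_i=h$. Taking differences along $z_2,\dots,z_q$ removes all terms except the first. So the difference of $a_1$ of order $q-1$ and step $h$ vanishes almost everywhere. For almost every $y$, the sequence $a_1(y+ph)$, $p\in\mathbb Z$, is then a bounded polynomial in $p$, and hence constant. Thus $a_1(y+h)=a_1(y)$ almost everywhere for each $h$, and Fubini's theorem shows that $a_1$ is constant. The other terms are treated in the same way.
\end{proof}

Let $K_0\ge3$, and let $P,P'$ be confusable through $A$, with directions $(\beta_j)$ and $(\tilde\beta_j)$. For each $j\in A$ there are bounded functions $a_j,\tilde a_j$ with
\[
\log\frac{dP'}{dP}(x)=a_j(\beta_j^Tx)-\tilde a_j(\tilde\beta_j^Tx).
\]
Merge the two terms when their directions are parallel. Call a line \emph{active} in a representation if it carries a nonconstant term. Applying Lemma~\ref{lem:ridge} to the difference of two representations shows that they all have the same active lines.

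An active line must therefore contain $\beta_j$ or $\tilde\beta_j$ for each of at least three indices $j$. But a line contains at most one $\beta_j$ and at most one $\tilde\beta_j$. So there is no active line, and $P=P'$.

Now let $K_0\le2$. Take a half-space $C=\{\beta^Tx>0\}$, or its complement, and the pair \eqref{eq:pair}. If $A=\{i,j\}$, choose scores with $\beta_i=\beta$ and $\tilde\beta_j=\beta$, and put $P_i=P'$ and $P_j=P$. This shows that the pair is confusable. For smaller $A$, drop one or both of these trials. Inequality \eqref{eq:half} again gives $\Delta_{kl}\ge\osc(m_{kl})/2$.

\medskip
Theorem~\ref{thm:minimax} now gives the stated errors. The last assertion holds because every admissible law is confusable with $P_0$. For Remark~\ref{rem:gamma}, take $p=1/(1+\Gamma)$ in \eqref{eq:pair}. Every population in the profile $\Pi$ is then $P$ or $P'$, so all the ratios lie in $[\Gamma^{-1},\Gamma]$ and \eqref{eq:twopoint} applies. \qed

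\section{Proof of Theorem~\ref{thm:normal}}

Unless otherwise indicated, sums in this section are over $j\in A$. Let $\cL$ be the Hilbert space of vectors $g=(g_j)_{j\in A}$ with $\|g\|^2=\sum_j\|g_j(m_j)\|^2<\infty$. Put
\[
\omega_j=\frac{v_j}{\sum_iv_i},\qquad\bar g=\sum_j\omega_jg_j(m_j),\qquad L(g)=P_0\bar g,
\]
\[
T_jg=v_j\{g_j(m_j)-\bar g\}+\omega_jL(g),\qquad B(e,g)=\sum_jP_j\{e_j(m_j)T_jg\}.
\]
Then $\sum_jT_jg=L(g)$, and hence $B(\psi,g)=L(g)$.

\begin{lemma}\label{lem:operator}
The bounded form $B$ defines an invertible operator on $\cL$. There is $c_0>0$ such that, for all large $N$,
\begin{equation}\label{eq:stable}
\sup_{g\in\cH,\ \|g\|=1}B(e,g)\ge c_0\|e\|\qquad(e\in\cH).
\end{equation}
The functions in \eqref{eq:h} exist and are unique. They equal $h_j=\omega_jm_{kl}-T_jg^*$, where $g^*\in\cL$ solves
\begin{equation}\label{eq:adjoint}
B(e,g^*)=\sum_jP_j\{e_j(m_j)\omega_jm_{kl}\}\qquad(e\in\cL).
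\end{equation}
\end{lemma}

\begin{proof}
The diagonal part of $B$, namely $\sum_jP_j\{v_j(1-\omega_j)e_j(m_j)g_j(m_j)\}$, is coercive because $|A|\ge2$. The term involving $L$ has rank one. Every other term has the form $P_0\{b\,e_j(m_j)g_i(m_i)\}$ with $i\ne j$ and $b$ bounded, and is Hilbert--Schmidt by Assumption~\ref{as:5}. So $B$ is the sum of a coercive form and a compact one.

Suppose $B(e,\cdot)=0$, and take $g_j=e_j/\psi_j$. Then
\[
0=B(e,g)=\sum_jP_0\big[v_j\{g_j(m_j)-\bar g\}^2\big]+L(g)^2 .
\]
All the $g_j(m_j)$ therefore coincide. They are constant because $\cC_A$ is trivial, and the constant is zero because $L(g)=0$. Invertibility follows from the Fredholm alternative.

We prove \eqref{eq:stable} by the usual compactness argument for Galerkin methods. If it fails, there are unit vectors $e_N\in\cH$, along a subsequence, for which the supremum tends to zero. Pass to a weak limit $e$. The approximation property of $\cH$ gives $B(e,\cdot)=0$, so $e=0$. The compact part of $B(e_N,e_N)$ then tends to zero, while the coercive part stays bounded away from zero. This is a contradiction.

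Finally, \eqref{eq:adjoint} has a unique solution, and taking $e=\psi$ gives $L(g^*)=\tau$. Equation \eqref{eq:adjoint} says that each $h_j$ has conditional mean zero given $m_j$, and we have $\sum_jh_j=m_{kl}-\tau$. Also $h_j=v_j\{u^*-g_j^*(m_j)\}$ with $u^*=\bar g^*+(m_{kl}-\tau)/\sum_iv_i$. Conversely, take any solution of \eqref{eq:h} of this form, and add a common constant to $u$ and the $g_j$ so that $L(g)=\tau$. Then $g$ solves \eqref{eq:adjoint}, which proves uniqueness.
\end{proof}

\emph{Step 1: basic bounds.} We condition on the pilot data. All norms $L_2(P_j)$ on functions of $X$ are equivalent to $\|\cdot\|$. Assumption~\ref{as:6} gives $\zeta_N\epsilon_N=o_p(1)$ and $\zeta_N^2J/N\to0$.

Put $\hat T_jg=\hat D_jg+\hat\omega_jL(g)$, so that $\sum_j\hat T_jg=L(g)$. Uniformly over $e\in H_j$ and $g\in\cH$,
\begin{equation}\label{eq:basic}
\begin{gathered}
\|e(\hat m_j)-e(m_j)\|+\|\E(e^{[j]}\mid X)-e(m_j)\|\le3\zeta_N\epsilon_N\|e\|,\qquad|e^{[j]}|\le\zeta_N\|e\|,\\
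\|\hat T_jg-T_jg\|=o_p(1)\|g\|,\qquad|\hat T_jg|\le O_p(\zeta_N)\|g\| .
\end{gathered}
\end{equation}

Write $w_j=(\psi_j^\circ)^{[j]}$, which is uniformly bounded. By Taylor's theorem,
\[
\|\E(w_j\mid X)-\psi_j(m_j)\|\le C\epsilon_N^2+o(N^{-1/2})+O(N^{-1/4})\epsilon_N .
\]
Hence, uniformly over square-integrable functions $a$ of $X$,
\begin{equation}\label{eq:bias}
P_j(w_ja)=P_0a+o_p(N^{-1/2})\|a\| .
\end{equation}

We use one moment inequality repeatedly. Let $e\mapsto a_e$ and $g\mapsto b_g$ be linear maps from Euclidean spaces to functions of $(X,Y)$, fixed given the pilot data. Suppose $|a_e|\le Z\|e\|$ and $P_jb_g^2\le C\|g\|^2$, and let $g$ range over a space of dimension $q$. Then
\begin{equation}\label{eq:moment}
\sup_{\|e\|,\|g\|\le1}|(\Pn_j-P_j)(a_eb_g)|=O_p\big(Z\sqrt{q/N}\big).
\end{equation}
To see this, bound the squared supremum by the sum of squares over orthonormal bases. For an orthonormal basis $(e_p)$ we have $\sum_pa_{e_p}^2\le Z^2$ pointwise, so the sum has expectation at most $CZ^2q/n_j$.

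\medskip
\emph{Step 2: the weights.} Define $\hat B(e,g)=\sum_j\Pn_j(e_j^{[j]}\hat T_jg)$, and define $B_N$ in the same way with $P_j$ in place of $\Pn_j$. Since $\cH$ contains the constant vector, \eqref{eq:system} is equivalent to $\hat B(\hat\psi,g)=L(g)$ for all $g\in\cH$.

By \eqref{eq:basic} and \eqref{eq:moment}, both $B_N-B$ and $\hat B-B_N$ have norm $o_p(1)$ on $\cH\times\cH$. By \eqref{eq:stable}, with probability tending to one, $B_N$ and $\hat B$ have smallest singular value at least $c_0/2$. In particular $\hat\psi$ exists and is unique.

Put $\hat e=\hat\psi-\psi^\circ$. By \eqref{eq:bias},
\[
\hat B(\hat e,g)=-\sum_j(\Pn_j-P_j)(w_j\hat T_jg)+o_p(N^{-1/2})\|g\| .
\]
Applying \eqref{eq:moment} with $Z=O(1)$ gives
\begin{equation}\label{eq:rate}
\|\hat e\|=O_p\big(\sqrt{J/N}\big).
\end{equation}

\medskip
\emph{Step 3: the population term.} Let $g_N\in\cH$ be the solution of
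\begin{equation}\label{eq:discrete}
\sum_jP_j(e_j^{[j]}d_j)=0\quad(e\in\cH),\qquad\text{where }d_j=\hat\omega_j\hat m_{kl}-\hat T_jg_N .
\end{equation}
It exists because $B_N$ is invertible, and it depends only on the pilot data. Let $g^\circ$ be the projection of $g^*$ onto $\cH$. Comparing \eqref{eq:discrete} with \eqref{eq:adjoint} and using \eqref{eq:basic}, we obtain
\[
B_N(e,g_N-g^\circ)=B(e,g^*-g^\circ)+o_p(1)\|e\|=o_p(1)\|e\| .
\]
Thus $\|g_N-g^*\|=o_p(1)$, and so $\|d_j-h_j\|=o_p(1)$.

The estimating equation with test vector $g_N$ gives
\[
\hat Q\hat m_{kl}=L(g_N)+\sum_j\Pn_j(w_jd_j)+\sum_j\Pn_j(\hat e_j^{[j]}d_j).
\]
By \eqref{eq:discrete}, and by \eqref{eq:moment} with $q=1$,
\begin{equation}\label{eq:cross}
\sup_{e\in\cH,\ \|e\|\le1}\Big|\sum_j\Pn_j(e_j^{[j]}d_j)\Big|=O_p(\zeta_N/\sqrt N).
\end{equation}
With \eqref{eq:rate}, the last sum in the expansion is therefore $O_p(\zeta_N\sqrt J/N)=o_p(N^{-1/2})$.

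By \eqref{eq:bias}, $\sum_jP_j(w_jd_j)=P_0\hat m_{kl}-L(g_N)+o_p(N^{-1/2})$. The bounded functions $w_j$ converge in $L_2(P_j)$, in probability, to $\psi_j(m_j)+\psi_j'(m_j)(Y-m_j)$. Truncating $h_j$ then shows that $P_j(w_jd_j-\varphi_j)^2=o_p(1)$. Since $P_j\varphi_j=P_0h_j=0$, Chebyshev's inequality yields
\begin{equation}\label{eq:Qexpansion}
\hat Q\hat m_{kl}=P_0\hat m_{kl}+\sum_j\Pn_j\varphi_j+o_p(N^{-1/2}).
\end{equation}

\medskip
\emph{Step 4: the residual terms.} Fix $j\in\{k,l\}$, and let $\delta_N=\epsilon_N+\sqrt{J/N}=o_p(N^{-1/4})$. By \eqref{eq:basic}--\eqref{eq:rate}, uniformly over unit vectors $e,g\in H_j$,
\begin{align*}
\Pn_j\{e(\hat m_j)g(\hat m_j)\}&=P_j\{e(m_j)g(m_j)\}+o_p(1),\\
\hat Qg(\hat m_j)&=P_0g(\hat m_j)+O_p(\sqrt{J/N}),\\
\Pn_j\{g(\hat m_j)(Y-\hat m_j)\}&=O_p(\delta_N).
\end{align*}
The first two lines show that, with probability tending to one, \eqref{eq:calibrate} has a unique solution, and that $\|\hat\psi_j\|=O_p(1)$. By the third line, the residual terms in \eqref{eq:estimator} are $O_p(\delta_N)$. Together with \eqref{eq:Qexpansion}, this proves part (a).

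Under the conditions of part (b), $\|\psi_j^\circ(\hat m_j)-\psi_j(m_j)\|=O_p(\delta_N)$. Hence
\[
\Pn_j\{\psi_j^\circ(\hat m_j)g(\hat m_j)\}=P_0g(\hat m_j)+O_p(\delta_N)\|g\|,
\]
which gives $\|\hat\psi_j-\psi_j^\circ\|=O_p(\delta_N)$. Using the third line again,
\begin{align*}
\Pn_j\{\hat\psi_j(\hat m_j)(Y-\hat m_j)\}
&=\Pn_j\{\psi_j^\circ(\hat m_j)(Y-\hat m_j)\}+O_p(\delta_N^2)\\
&=\Pn_j\{\psi_j(m_j)(Y-m_j)\}+P_0(m_j-\hat m_j)+o_p(N^{-1/2}).
\end{align*}
In the last step, the conditional mean is $P_0(m_j-\hat m_j)+O_p(\delta_N^2)$, and the centered term is handled by Chebyshev's inequality. Combining this with \eqref{eq:Qexpansion} proves the expansion in part (b). Normality follows from the central limit theorem.

\medskip
\emph{Step 5: the variance.} For $j\in A$, shifting $g$ by a constant lets us write $\hat h_j=\hat\omega_j\hat m_{kl}-\hat T_j\hat g$. Here $\hat g$ is the unique solution of
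\[
\hat B(e,\hat g-g_N)=\sum_j\Pn_j(e_j^{[j]}d_j)\qquad(e\in\cH).
\]
By \eqref{eq:cross}, $\|\hat g-g_N\|=o_p(1)$. Equations \eqref{eq:basic} and \eqref{eq:moment} give $\Pn_j(\hat T_jg)^2=O_p(1)\|g\|^2$ uniformly, so $\Pn_j(\hat h_j-d_j)^2=o_p(1)$. Also $\|\hat\psi_j^{[j]}-w_j\|_\infty\le\zeta_N\|\hat e\|=o_p(1)$, and $\Pn_j(w_jd_j-\varphi_j)^2=o_p(1)$ by Markov's inequality. Therefore $\Pn_j(\hat\psi_j^{[j]}\hat h_j-\varphi_j)^2=o_p(1)$.

For $j\in\{k,l\}$, the corresponding statement follows from $\|\hat\psi_j-\psi_j^\circ\|_\infty=O_p(\zeta_N\delta_N)=o_p(1)$. The law of large numbers now gives $\hat V\to_pV$. \qed

\section{Proof of Theorem~\ref{thm:efficient}}

We construct paths in $\mathcal M$ indexed by a small real $z$. Take bounded functions $u,\eta_j,a_k,a_l$ of $x$, and functions $g_j\in C^1[0,1]$. Let $dP_{0,z}\propto e^{zu}dP_0$. In each trial, multiply the conditional outcome law by $1+z\eta_j(y-m_j)/\sigma_j^2$, so that its mean becomes $m_{j,z}=m_j+z\eta_j$. Define the covariate laws by
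\[
dP_{j,z}\propto\frac{e^{-zg_j(m_{j,z})}}{\psi_j(m_{j,z})}\,dP_{0,z}\quad(j\in A),\qquad
dP_{j,z}\propto e^{za_j}dP_j\quad(j=k,l).
\]
These paths lie in $\mathcal M$. Their likelihood ratios are bounded away from zero and have bounded continuous derivatives in $z$, so they are differentiable in quadratic mean. Up to centering constants, the score functions are
\begin{align*}
S_j&=u-g_j(m_j)-\frac{\psi_j'(m_j)}{\psi_j(m_j)}\eta_j+\frac{\eta_j(Y-m_j)}{\sigma_j^2}&&(j\in A),\\
S_j&=a_j+\frac{\eta_j(Y-m_j)}{\sigma_j^2}&&(j=k,l).
\end{align*}
They form a linear space, with inner product $\langle S,S'\rangle=\sum_j\pi_jP_j(S_jS_j')$. The derivative of the estimand along the path is
\[
\dot\tau=P_0\{(m_{kl}-\tau)u\}+P_0(\eta_l-\eta_k).
\]

For $j\in A$, the terms containing $\eta_j$ cancel in $P_j(\varphi_jS_j)$. The terms containing $g_j$ or a constant vanish by \eqref{eq:h}. This leaves $P_j(\varphi_jS_j)=P_0(h_ju)$. Also $P_l(\varphi_lS_l)=P_0\eta_l$ and $P_k(\varphi_kS_k)=-P_0\eta_k$. Summing gives $\dot\tau=\sum_jP_j(\varphi_jS_j)$. So the vector $(\varphi_j/\pi_j)$ is a gradient along these paths, with squared norm $V$.

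It remains to show that this vector lies in the closure of the score space when $v_j=\pi_j/\kappa_j$. With $u^*$ and $g^*$ from Lemma~\ref{lem:operator}, put $\xi_j=u^*-g_j^*(m_j)$, so that $h_j/\pi_j=\xi_j/\kappa_j$. Take $u=u^*$, $g_j=g_j^*$ and $\eta_j=\sigma_j^2\psi_j'(m_j)\xi_j/\kappa_j$ for $j\in A$. By the definition of $\kappa_j$,
\[
S_j=\frac{\xi_j}{\kappa_j}\{\psi_j(m_j)+\psi_j'(m_j)(Y-m_j)\}=\frac{\varphi_j}{\pi_j}.
\]
For the other two trials, take $a_k=a_l=0$, $\eta_l=\sigma_l^2\psi_l(m_l)/\pi_l$ and $\eta_k=-\sigma_k^2\psi_k(m_k)/\pi_k$. All of these choices are $L_2$ limits of permitted ones, and the score functions depend continuously on them. Hence $(\varphi_j/\pi_j)$ is the canonical gradient for these paths.

The convolution theorem \citep[Theorem~3.11.2]{vdvw} states that, in a locally asymptotically normal experiment, the limit law of a regular estimator of a differentiable parameter has a centered normal convolution factor whose variance is the squared norm of the canonical gradient. This gives the bound $V$. Theorem~\ref{thm:normal} shows that $\hat\tau$ attains it, and Le Cam's third lemma shows that $\hat\tau$ is regular along the paths above. \qed

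\begin{thebibliography}{}

\bibitem[Alon et~al., 2011]{alon}
Alon, N., Fischer, F., Procaccia, A., and Tennenholtz, M. (2011). Sum of us: Strategyproof selection from the selectors. In \emph{Proceedings of the 13th Conference on Theoretical Aspects of Rationality and Knowledge}, 101--110.

\bibitem[Battaglini, 2002]{battaglini}
Battaglini, M. (2002). Multiple referrals and multidimensional cheap talk. \emph{Econometrica}, 70:1379--1401.

\bibitem[Berti et~al., 2008]{berti}
Berti, P., Pratelli, L., and Rigo, P. (2008). Trivial intersection of $\sigma$-fields and Gibbs sampling. \emph{Annals of Probability}, 36:2215--2234.

\bibitem[Chandler and Ishak, 2026]{chandler}
Chandler, C. and Ishak, J. (2026). Reframing population-adjusted indirect comparisons as a transportability problem: An estimand-based perspective and implications for health technology assessment. arXiv:2602.17041.

\bibitem[de~Boor, 2001]{deboor}
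de~Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer.

\bibitem[de~Clippel et~al., 2008]{declippel}
de~Clippel, G., Moulin, H., and Tideman, N. (2008). Impartial division of a dollar. \emph{Journal of Economic Theory}, 139:176--191.

\bibitem[Diaconis and Shahshahani, 1984]{diaconis}
Diaconis, P. and Shahshahani, M. (1984). On nonlinear functions of linear combinations. \emph{SIAM Journal on Scientific and Statistical Computing}, 5:175--191.

\bibitem[Fang and He, 2025]{fang}
Fang, Y. and He, W. (2025). Arbitrated indirect treatment comparisons. arXiv:2510.18071.

\bibitem[Gilbert et~al., 1999]{gilbert}
Gilbert, P.~B., Lele, S.~R., and Vardi, Y. (1999). Maximum likelihood estimation in semiparametric selection bias models with application to AIDS vaccine trials. \emph{Biometrika}, 86:27--43.

\bibitem[Graham et~al., 2024]{graham}
Graham, E., Carone, M., and Rotnitzky, A. (2024). Towards a unified theory for semiparametric data fusion with individual-level data. arXiv preprint.

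\bibitem[Hahn and Ridder, 2013]{hahn}
Hahn, J. and Ridder, G. (2013). Asymptotic variance of semiparametric estimators with generated regressors. \emph{Econometrica}, 81:315--340.

\bibitem[Holzman and Moulin, 2013]{holzman}
Holzman, R. and Moulin, H. (2013). Impartial nominations for a prize. \emph{Econometrica}, 81:173--196.

\bibitem[Jiang et~al., 2025]{jiang}
Jiang, Z. et~al. (2025). A critical assessment of matching-adjusted indirect comparisons in relation to target populations. \emph{Research Synthesis Methods}.

\bibitem[Signorovitch et~al., 2010]{signorovitch}
Signorovitch, J., Wu, E., Yu, A., et~al. (2010). Comparative effectiveness without head-to-head trials. \emph{PharmacoEconomics}, 28:935--945.

\bibitem[van~der Vaart and Wellner, 1996]{vdvw}
van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Vardi, 1985]{vardi}
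Vardi, Y. (1985). Empirical distributions in selection bias models. \emph{Annals of Statistics}, 13:178--203.

\bibitem[Zhu et~al., 2025]{zhu}
Zhu, Y., Wang, H., Chu, H., Qiu, Y., and Chen, Y. (2025). Collaborative indirect treatment comparisons with multiple distributed single-arm trials. arXiv:2509.23664.

\end{thebibliography}
\end{document}
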